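# A Sharp Individual Sample Law for the Gibbs Algorithm with Bounded Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a general learning algorithm, the information that the hypothesis carries about one training sample gives no upper bound on what it carries about many. We show that the Gibbs algorithm is different. For $n$ i.i.d. samples, any prior, any loss with values in $[0,1]$, any inverse temperature $\gamma$ and any $k<n$,
$$I(W;Z_1)\le I(W;Z_{k+1}\mid Z_1,\dots,Z_k)\le K\,\frac{n}{n-k}\,I(W;Z_1),$$
where $K=1+C_0(\sqrt{\gamma/n}+\gamma/n)$ and $C_0$ is universal. Hence, when $\gamma=O(n)$, the information about any fixed fraction $\alpha\in(0,1)$ of the dataset is within a constant factor of the sum of the individual sample informations. We prove that this range of $\gamma$ is exact, and that for $\sqrt n\ll\gamma\ll n$ the worst-case factor converges to $\log\frac1{1-\alpha}$. As consequences, we bound the whole-dataset mutual information and the expected squared generalization gap by individual sample information.

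## I. Introduction

Information-theoretic generalization bounds measure overfitting by the dependence between a hypothesis $W$ and its training set $S=(Z_1,\dots,Z_n)$. The first such bounds [1], [2] use $I(W;S)$. Later ones use the individual sample informations $I(W;Z_i)$ [3], which are smaller and of lower dimension, or the information in subsets of $S$ [4], [5].

In general these quantities can be compared in only one direction, $\sum_iI(W;Z_i)\le I(W;S)$. An algorithm can be independent of every single sample and still have a large generalization gap with constant probability [6]. The authors of [6] conclude that no individual sample bound exists for the squared gap, and suggest that specific algorithms might admit one.

The Gibbs algorithm is a natural candidate, since its generalization error equals $I_{\rm SKL}(W;S)/\gamma$ [7]. Our starting point is the work of Zhu and Bu [8]. For a fixed problem with bounded loss and a fixed $\gamma$, they prove that as $n\to\infty$,
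$$\sum_{i=1}^nI_{\rm SKL}(W;Z_i)\sim I_{\rm SKL}(W;S),\qquad I(W;S)\sim L(W;S).\tag{1}$$
In their regime all these quantities tend to zero and $W$ becomes independent of the data. To approach the minimum risk, $\gamma$ must grow with $n$, and a Bayesian posterior has $\gamma=n$. Generalization bounds are known at such temperatures [9], but they do not compare joint and individual information. The expansion around independence used in [8] also no longer applies.

This paper makes the comparison for i.i.d. data and losses in $[0,1]$, uniformly over the data distribution, the prior and the hypothesis class. In particular:

- In Section III, we prove the inequality in the abstract for all $n$ and $\gamma$. It yields individual sample bounds on $I(W;S)$ and on the squared generalization gap.
- In Section IV, we show that constant-factor control of a fixed fraction of the dataset holds if and only if $\gamma=O(n)$, and we find the sharp constant for $\sqrt n\ll\gamma\ll n$. We also show that the two statements in (1) are equivalent whenever $\gamma=o(n)$.
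- In Section V, two mean estimation problems provide the lower bounds.

## II. Preliminaries

### A. Relevant Information Measures

Logarithms are natural, $D$ is the KL divergence and $H$ is the entropy. The mutual information is $I(X;Y)=D(P_{X,Y}\|P_X\otimes P_Y)$. The lautum information [10] is $L(X;Y)=D(P_X\otimes P_Y\|P_{X,Y})$. Their sum is the symmetrized KL information $I_{\rm SKL}(X;Y)$.

### B. Generalization Error of the Gibbs Algorithm

Let $S\sim\mu^n$, and let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be measurable. **These assumptions hold throughout.** Put $L_e(w,s)=\frac1n\sum_i\ell(w,z_i)$ and $L_\mu(w)=\mathbb E_\mu\ell(w,Z)$. Given a prior $\pi$ and $\gamma>0$, the Gibbs algorithm is
$$P_{W|S}(dw|s)\propto e^{-\gamma L_e(w,s)}\pi(dw).$$
Its generalization error ${\rm gen}=\mathbb E[L_\mu(W)-L_e(W,S)]$ satisfies
$$\gamma\,{\rm gen}=I_{\rm SKL}(W;S),\qquad {\rm gen}\le\sqrt{I(W;Z_1)/2},\tag{2}$$
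by [7] and [3], respectively.

### C. Other Notations

We write $Z^k=(Z_1,\dots,Z_k)$ and
$$\beta=\frac\gamma n,\qquad I_i=I(W;Z_i|Z^{i-1}),\qquad A=\sum_{i=1}^nI(W;Z_i)=nI_1 .$$
Thus $I(W;Z^k)=I_1+\dots+I_k$. Independence gives $I_i=I(W,Z^{i-1};Z_i)$, so $I_1\le\dots\le I_n$ for every permutation-invariant algorithm.

For a function $f$ on $\mathcal Z$, we put $\mu(f)=\int f\,d\mu$ and $\|f\|^2=\mu(f^2)$. The measure with density $f$ is $f\mu$, and $\delta_z$ is a point mass. The letter $C$ denotes universal constants, which may change from line to line.

## III. Non-asymptotic Results

### A. The Individual Sample Law

Our main theorem limits how fast the sequence $I_i$ can grow.

**Theorem 1.** *There is a universal constant $C_0$ such that, with $K=1+C_0(\sqrt\beta+\beta)$, every Gibbs algorithm with loss in $[0,1]$ satisfies*
$$I(W;Z_1)\le I(W;Z_{k+1}|Z^k)\le K\,\frac n{n-k}\,I(W;Z_1),\qquad 0\le k<n.\tag{3}$$

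The bound has no additive error and no dimension parameter. Summing over $k$ gives a converse to the inequality $A\le I(W;S)$.

**Corollary 1.** *For $k<n$,*
$$\frac knA\le I(W;Z^k)\le KA\log\frac n{n-k}.\tag{4}$$
*If $A=0$, then $I(W;S)=0$. Otherwise,*
$$I(W;S)\le KA\Big(1+\log\frac{I_{\rm SKL}(W;S)}A\Big)\le KA\Big(1+\log\frac{\gamma}{\sqrt{2nA}}\Big).\tag{5}$$

The next bound is of the type that [6] rules out for general algorithms.

**Corollary 2.** $\ \mathbb E\big[(L_\mu(W)-L_e(W,S))^2\big]\le 2K\,I(W;Z_1)+1/n.$

**Remark 1.** We have not optimized $C_0$. Theorem 2 below shows that $K$ must be unbounded as $\beta\to\infty$. We do not know whether linear growth is necessary.

### B. Main Steps of the Proof

By approximation, we may assume that $\mathcal W$ and $\mathcal Z$ are finite and that $\pi$ and $\mu$ have full support. Let $Q$ be the law of $(W,S)$ under the Gibbs algorithm. Let $\Pi$ be the set of laws with marginals $Q_W$ and $\mu^n$ that are invariant under permutations of the samples.

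For $R\in\Pi$, write $I_i(R)$, $I(R)=\sum_iI_i(R)$ and $A(R)=nI_1(R)$ for the informations under $R$. Define
$$p_i(z)=\frac{R(Z_i=z\mid W,Z^{i-1})}{\mu(z)},\qquad \chi_i=\mathbb E\|p_i-1\|^2,\qquad M(R)=\sum_{i=1}^n\mathbb E\,\mu(|p_i-1|^3).$$

**Definition 1.** A law $R\in\Pi$ is *$\varepsilon$-flat* if $|p_i-1|\le\varepsilon$ for all $i$. A law $P\in\Pi$ has *Gibbs form with potential $\theta$* if its density with respect to $Q_W\otimes\mu^n$ is
$$r(w,x)=\exp\Big(\sum_i\theta(w,x_i)+a(w)+b(x)\Big).$$

The law $Q$ has Gibbs form with potential $-\beta\ell$. For any law of Gibbs form, $\log r(w,\cdot)$ extends to a concave function of the empirical measure. To exploit this, we would like to average two datasets, but the average of two empirical measures does not usually come from a dataset of size $n$. The first lemma encodes such an average, after conditioning, by a third dataset $Y$.

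**Lemma 1.** *Let $R\in\Pi$ be $\varepsilon$-flat with $\varepsilon\le1/10$, and put $c=1-3\varepsilon$. Let $0\le k\le n$ and $0<\eta\le1/2$. Let $u(w,z)$ satisfy $|u|\le\varepsilon$ and $\mu(u(w,\cdot))=0$.*

*There are random variables $W$ and $X,\tilde X,Y\in\mathcal Z^n$ such that $(W,X)$ and $(W,\tilde X)$ both have law $R$, and the conditional laws $\xi_i,\tilde\xi_i$ of $X_i,\tilde X_i$ given $(W,Y)$ satisfy*
$$\begin{aligned}&\xi_i=c\delta_{Y_i}+(1-c-u)\mu,\qquad \tilde\xi_i=p_1\mu&&(i\le k),\\&(1-\eta)\xi_i+\eta\tilde\xi_i=c\delta_{Y_i}+(1-c)\mu&&(i>k).\end{aligned}\tag{6}$$
*Here $u$ stands for $u(W,\cdot)$. Moreover,*
$$\begin{aligned}I(W;Y)\le I(R)&+\frac k2\big(\mathbb E\|p_1-1+u\|^2-\chi_1\big)-\frac{\eta(2-\eta)}2(n-k)(\chi_{k+1}-\chi_1)\\&+C\big[M(R)+\varepsilon n(\chi_1+\mathbb E\|u\|^2)\big].\end{aligned}\tag{7}$$
*The term containing $\chi_{k+1}$ is absent when $k=n$.*

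Concavity turns this coupling into two inequalities.

**Lemma 2.** *Let $P\in\Pi$ have Gibbs form with potential $\theta$.*

*(a) If $|\theta|\le\tau\le1/50$, then*
$$n(\mathbb E_Q-\mathbb E_P)\theta(W,Z_1)\le C\big[A+\sqrt{A\cdot A(P)}+\tau A(P)+M(P)\big].$$

*(b) If $R\in\Pi$ is $\varepsilon$-flat with $\varepsilon\le1/10$, then for $k<n$ and $0<\eta\le1/2$,*
$$(n-k)I_{k+1}(R)\le(1+C\eta)A(R)+\frac C\eta\big[\varepsilon A(R)+M(R)+D(R\|P)\big].$$

For small $\beta$, part (b) with $R=P=Q$ proves Theorem 1 once we know that $M(Q)\le C\beta A$. The obvious bound $M(Q)\le C\beta I(W;S)$ is too weak, because $I(W;S)/A$ is unbounded. We therefore compare $Q$ with a path of flatter laws. For $s>0$ and $P\in\Pi$, put
$$\Delta(P)=n\sum_{w,z}|P_{W,Z_1}(w,z)-Q_{W,Z_1}(w,z)|,\qquad J_s(P)=I(P)+\tfrac1{12}A(P)+s\Delta(P).$$
Let $P_s$ minimize $J_s$ over $\Pi$, and write $\mathcal E_s(R)=J_s(R)-J_s(P_s)$.

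**Lemma 3.** *There is a universal $s_0\in(0,1/100]$ such that the following hold for $0<s\le s_0$.*

*(a) For $0\le k<m\le n$ and $0\le\kappa\le1/12$, the minimizer of $J_s-\kappa\sum_{k<i\le m}I_i$ over $\Pi$ is $10s$-flat. The law $P_s$ has Gibbs form, and every $R\in\Pi$ satisfies*
$$D(R\|P_s)+\tfrac n{12}D\big(R_{W,Z_1}\|(P_s)_{W,Z_1}\big)\le\mathcal E_s(R).\tag{8}$$

*(b) $s\Delta(P_s)+A(P_s)\le CA$.*

*(c) Every $10s$-flat $R\in\Pi$ satisfies $M(R)\le Cs\,[A+\mathcal E_s(R)]$.*

All proofs for this section are in Appendix A.

## IV. Asymptotic Results

We now let $\gamma=\gamma_n$. The spaces, the loss, $\mu$ and $\pi$ may also vary with $n$. The proofs are in Appendix B.

### A. The Threshold and the Sharp Constant

Fix $\alpha\in(0,1)$ and define
$$\mathsf R_\alpha(n,\gamma)=\sup\frac{I(W;Z^{\lfloor\alpha n\rfloor})}{\sum_{i=1}^nI(W;Z_i)}.$$
The supremum is over all Gibbs algorithms with these values of $n$ and $\gamma$, loss in $[0,1]$ and $A>0$.

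**Theorem 2.**

*(a) The sequence $\mathsf R_\alpha(n,\gamma_n)$ is bounded if and only if $\gamma_n=O(n)$.*

*(b) If $\gamma_n/\sqrt n\to\infty$ and $\gamma_n/n\to0$, then*
$$\lim_{n\to\infty}\mathsf R_\alpha(n,\gamma_n)=\log\frac1{1-\alpha}.$$
*In this regime there are also Gibbs algorithms for which $I(W;S)$ is asymptotic to the rightmost expression in (5).*

### B. Mutual and Lautum Information

The two statements in (1) can fail when $\gamma$ grows. Below the Bayesian scaling, they hold or fail together.

**Theorem 3.** *Let $\gamma_n=o(n)$ and $I(W;S)>0$. Put $\rho_n=\sum_iI_{\rm SKL}(W;Z_i)/I_{\rm SKL}(W;S)$. Then $\rho_n\le1+o(1)$ and*
$$(1-o(1))\,\rho_n\le\frac{2I(W;S)}{I(W;S)+L(W;S)}\le(1+o(1))\,\rho_n\log\frac e{\rho_n}.\tag{9}$$
*In particular, $L(W;S)\ge(1-o(1))I(W;S)$, and $I(W;S)\sim L(W;S)$ if and only if $\rho_n\to1$.*

### C. Comparison with Gaussian Models

The mean of $n$ standard Gaussian vectors in $\mathbb R^d$ carries exactly $\frac d2\log\frac n{n-k}$ nats about $k$ of them. By (4), a Gibbs algorithm with $\gamma=o(n)$ asymptotically carries no more than this, with $d$ replaced by $2A$. Thus $2A$ acts as an effective dimension. In the same way, (5) parallels the $\frac d2\log n$ law for smooth parametric models [11].

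For Gaussian data and a loss linear in the data, the law of $S$ given $W$ is strongly log-concave, so the inequalities of Brascamp and Lieb [12] are available. Lemma 1 replaces that structure for an arbitrary $\mu$.

Several ideas in the proof have precedents. Averaging two processes driven by common noise comes from the stochastic proofs of Gaussian inequalities by Borell [13], Lehec [14] and Chen [15]. Chen's convexity theorem is also the Gaussian counterpart of the lower bound on $L(W;S)$ in Theorem 3. Sequential couplings were used by Marton [16], and (8) is a variant of Csiszár's Pythagorean inequality [17]. Information-regularized couplings with a Gaussian marginal are studied by Liu [18].

## V. Examples

The calculations are in Appendix C.

**Example 1 (estimating the mean of a coin).** Let $Z$ be uniform on $\{-1,1\}$, let $\mathcal W=[-1,1]$, and let $\ell(w,z)=(1-wz)/2$. Suppose that $B=\gamma/\sqrt n\to\infty$ and $\gamma=o(n)$. Put $T=\log B$, and take a prior density proportional to $e^{-TBw^2/4}$. Then
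$$A\le\frac12+\frac1n,\qquad I(W;Z^{\lfloor\alpha n\rfloor})\ge\frac12\log\frac1{1-\alpha}-o(1),\qquad I(W;S)\ge\Big(\frac12-o(1)\Big)\log B.\tag{10}$$
Here $\rho_n\to0$, so both statements in (1) fail, while the upper bounds (4) and (5) are asymptotically attained.

**Example 2 (summing rare observations).** Fix $\lambda>0$ and an integer $q\ge2$. With probability $1-\lambda/n$, let $Z=(0,0)$. Otherwise let $Z=(1,V)$, where $V$ is uniform on $\{1,\dots,q\}$. Take
$$\mathcal W=\{0,\dots,m\}\times\{0,\dots,mq\},\qquad\pi(w)\propto e^{-t|w|^2},\qquad\ell(w,z)=1-\frac{2t\langle w,z\rangle}\beta .$$
The loss lies in $[0,1]$ once $\beta\ge2tm(1+q^2)$. For suitable $m$ and $t$, depending only on $\lambda$ and $q$, we then have as $n\to\infty$
$$\begin{aligned}A&\le\lambda e^{-\lambda}\log q+1+\lambda+\lambda^2+o(1),\\ I(W;Z^{\lfloor\alpha n\rfloor})&\ge(e^{\alpha\lambda}-1)e^{-\lambda}\log q-C-o(1).\end{aligned}\tag{11}$$
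A subset of the data is highly informative here when it contains all the nonzero samples. This is far more likely for a positive fraction of the data than for any one sample.

## Appendix A. Non-asymptotic Results

### A. Reduction and Elementary Facts

**Finite spaces.** Fix $n$ and $\gamma$. Approximate $\ell$ in $L^1(\pi\otimes\mu)$ by $[0,1]$-valued losses that are constant on the cells of finite product partitions. The joint Gibbs densities with respect to $\pi\otimes\mu^n$ lie in $[e^{-\gamma},e^\gamma]$ and converge in $L^1$. So do their marginals, and hence every $I_i$ converges.

Each approximating problem has the same informations as the finite problem on its cells of positive mass. It therefore suffices to prove Theorem 1 in the setting of Section III-B.

**Quadratic approximation.** Put $\phi(t)=(1+t)\log(1+t)-t$, so that $I_i(R)=\mathbb E\,\mu(\phi(p_i-1))$. Taylor's theorem gives
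$$\phi(t)\ge\frac{t^2}{2(1+|t|)}\quad(t\ge-1),\qquad\Big|\phi(t)-\frac{t^2}2\Big|\le|t|^3\quad(|t|\le\tfrac12).\tag{12}$$
For an $\varepsilon$-flat $R$ with $\varepsilon\le1/10$, it follows that
$$|I_i(R)-\chi_i/2|\le\varepsilon\chi_i,\qquad\Big|I(R)-\frac12\sum_i\chi_i\Big|\le M(R).\tag{13}$$
Likewise, probability densities $p,p'\le1.1$ satisfy
$$\|p-p'\|^2\le3D(p\mu\|p'\mu).\tag{14}$$

**Martingales.** For a real martingale $(f_j)$, the inequalities of Doob and Burkholder [19] give
$$\mathbb E\max_{j\le i}|f_j|^3+\mathbb E\Big(\sum_{j<i}(f_{j+1}-f_j)^2\Big)^{3/2}\le C\,\mathbb E|f_i|^3.\tag{15}$$

**Flatness.** Let $r>0$ be the density of a law in $\Pi$. For $G\subseteq\{1,\dots,n\}$, let $r_G$ be the marginal density of $(W,(Z_i)_{i\in G})$. If changing one sample changes $\log r$ by at most $h$, then the same holds for every $\log r_G$. Consequently $e^{-h}\le p_i\le e^h$.

For a law of Gibbs form with $|\theta|\le\tau$, both $\sum_i\theta(w,x_i)$ and the normalizer $b(x)$ change by at most $2\tau$. Thus $h\le4\tau$, and the law is $5\tau$-flat when $\tau\le1/50$.

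**Gibbs form.** Let $P$ have Gibbs form with density $r$. All laws in $\Pi$ have the same marginals, so every $R\in\Pi$ satisfies
$$I(R)-D(R\|P)=\mathbb E_R\log r=I(P)+n(\mathbb E_R-\mathbb E_P)\theta(W,Z_1).\tag{16}$$
For a signed measure $\nu$ on $\mathcal Z$, define
$$F(w,\nu)=\nu(\theta(w,\cdot))+a(w)-\log\sum_{w'}Q_W(w')e^{\nu(\theta(w',\cdot))+a(w')}.$$
This function is concave in $\nu$ and $2\max|\theta|$-Lipschitz for the $\ell^1$ norm. It satisfies $F(w,\sum_i\delta_{x_i})=\log r(w,x)$.

For each $\nu$, the function $w\mapsto Q_W(w)e^{F(w,\nu)}$ is a probability distribution. Nonnegativity of the KL divergence therefore gives
$$\mathbb EF(W,\nu)\le I(W;Y)\quad\text{if }W\sim Q_W\text{ and }\nu\text{ is a function of }Y.\tag{17}$$

### B. Proof of Lemma 1

**Step 1: the construction.** Draw $W\sim Q_W$, and generate the three sequences one coordinate at a time. Let $\mathcal F_i=\sigma(W,X_{<i},\tilde X_{<i},Y_{<i})$. Write $p_i$ and $q_i$ for the conditional density under $R$, evaluated at $(W,X_{<i})$ and $(W,\tilde X_{<i})$ respectively. Put
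$$\bar p_i=\mathbb E[p_i|W,Y_{<i}],\qquad\bar q_i=\mathbb E[q_i|W,Y_{<i}],$$
$$e_i=\begin{cases}\bar p_i-1+u,&i\le k,\\(1-\eta)\bar p_i+\eta\bar q_i-1,&i>k,\end{cases}\qquad y_i=1+\frac{e_i}c.$$
Since $|e_i|\le2\varepsilon$ and $\mu(e_i)=0$, the function $y_i$ is a probability density with $|y_i-1|\le2/7$. Also $cy_i\le c+2\varepsilon=1-\varepsilon\le\min(p_i,q_i)$.

Given $\mathcal F_i$, draw $Y_i\sim y_i\mu$. Then draw, conditionally independently,
$$X_i\sim c\delta_{Y_i}+(p_i-cy_i)\mu,\qquad\tilde X_i\sim\begin{cases}q_i\mu,&i\le k,\\c\delta_{Y_i}+(q_i-cy_i)\mu,&i>k.\end{cases}$$
Given $\mathcal F_i$ alone, these variables have laws $p_i\mu$ and $q_i\mu$. Hence $(W,X)$ and $(W,\tilde X)$ have law $R$.

The law of $Y_i$ given $\mathcal F_i$ depends only on $(W,Y_{<i})$. Therefore $Y_{\ge i}$ is independent of $(X_{<i},\tilde X_{<i})$ given $(W,Y_{<i})$. It follows that
$$\xi_i=c\delta_{Y_i}+(\bar p_i-c-e_i)\mu,$$
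and the same formula holds for $\tilde\xi_i$, with $\bar q_i$, when $i>k$. The block $\tilde X_{\le k}$ is independent of $Y$ given $W$. By exchangeability, $\tilde\xi_i=p_1\mu$ for $i\le k$, and $\bar q_i=p_1$ for $i\le\min(k+1,n)$. This proves (6).

**Step 2: conditioning contracts the increments.** By exchangeability, $p_j(z)$ and $q_j(z)$ are $\mathcal F_j$-martingales. Hence $\bar p_j(z)$ and $\bar q_j(z)$ are martingales for $\sigma(W,Y_{<j})$.

Write $p_{j+1}(z)-p_j(z)=d_j(z,X_j)$, where the kernel $d_j$ is $\mathcal F_j$-measurable and $\int d_j(z,x)p_j(x)\mu(dx)=0$. The rule for drawing $X_j$ gives
$$\mathbb E[p_{j+1}-p_j\mid\mathcal F_j,Y_j]=c\Big(d_j(\cdot,Y_j)-\int d_j(\cdot,x)y_j(x)\mu(dx)\Big).$$
Its conditional expectation given $(W,Y_{\le j})$ is $\bar p_{j+1}-\bar p_j$. Applying Jensen's inequality and bounding the variance by the second moment, we get
$$\begin{aligned}c^{-2}\,\mathbb E\|\bar p_{j+1}-\bar p_j\|^2&\le\mathbb E\int\|d_j(\cdot,x)\|^2y_j(x)\mu(dx)\\&=\chi_{j+1}-\chi_j+\mathbb E\int\|d_j(\cdot,x)\|^2(y_j-p_j)(x)\mu(dx).\end{aligned}$$

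Exchangeability of samples $j$ and $j+1$ gives the symmetry $p_j(x)d_j(z,x)=p_j(z)d_j(x,z)$. Since $0.9\le p_j\le1.1$,
$$\|d_j(\cdot,x)\|^2\le2\int d_j(x,z)^2p_j(z)\mu(dz)=2\,\mathbb E\big[(p_{j+1}(x)-p_j(x))^2\mid\mathcal F_j\big].$$
Thus
$$c^{-2}\,\mathbb E\|\bar p_{j+1}-\bar p_j\|^2\le\chi_{j+1}-\chi_j+2\,\mathbb E\,\mu\big(|y_j-p_j|(p_{j+1}-p_j)^2\big).\tag{18}$$
For $j>k$, the same bound holds with $q$ in place of $p$.

**Step 3: the error is cubic.** Put $m_i=\mathbb E\,\mu(|p_i-1|^3+|u|^3)$. Pointwise,
$$|y_j-p_j|\le C\big(|u|+|\bar p_j-1|+|\bar q_j-1|+|p_j-1|\big).$$
For fixed $z$, each of the martingales $p-1$, $q-1$, $\bar p-1$ and $\bar q-1$ has third absolute moment at time $i$ at most $\mathbb E|p_i(z)-1|^3$. Hölder's inequality and (15) give
$$\sum_{j<i}\mathbb E\,\mu\big(|y_j-p_j|(p_{j+1}-p_j)^2\big)\le\mathbb E\,\mu\Big(\max_{j\le i}|y_j-p_j|\sum_{j<i}(p_{j+1}-p_j)^2\Big)\le Cm_i.\tag{19}$$
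The same holds for $q$.

**Step 4: the information of $Y$.** Expand $e_i$ into orthogonal martingale increments. For $i\le k$, (18) and (19) give
$$c^{-2}\mathbb E\|e_i\|^2\le c^{-2}\mathbb E\|p_1-1+u\|^2+\chi_i-\chi_1+Cm_i.$$
For $i>k$, the increments with $j\le k$ carry the factor $1-\eta$, because $\bar q$ is constant there. The later increments are convex combinations of those of $\bar p$ and $\bar q$. Hence
$$c^{-2}\mathbb E\|e_i\|^2\le c^{-2}\chi_1+(1-\eta)^2(\chi_{k+1}-\chi_1)+\chi_i-\chi_{k+1}+Cm_i.$$
By the chain rule and (12),
$$I(W;Y)\le\mathbb E\,D(P_{Y|W}\|\mu^n)=\sum_i\mathbb E\,\mu(\phi(e_i/c))\le\sum_i\Big(\frac{\mathbb E\|e_i\|^2}{2c^2}+Cm_i\Big).$$
Finally, $c^{-2}\le1+C\varepsilon$ and $\sum_im_i\le M(R)+\varepsilon n\mathbb E\|u\|^2$. Together with (13), these bounds give (7). ∎

### C. Proof of Lemma 2

**(a)** Let $g(w,z)=Q(Z_1=z|W=w)/\mu(z)$. Let $v$ be $g-1$ clipped to $[-2\tau,2\tau]$, and put $u=v-\mu(v)$. By (12),
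$$v^2+2\tau|g-1-v|=|v|\,|g-1|\le3\phi(g-1).$$
Since $g-1-u$ is the centering of $g-1-v$, we obtain
$$n\mathbb E\|u\|^2\le3A,\qquad\tau n\,\mathbb E\,\mu(|g-1-u|)\le3A.\tag{20}$$

Apply Lemma 1 with $R=P$, $\varepsilon=5\tau$ and $k=n$. By (6), the measure
$$\nu=\frac12\sum_i\xi_i+\frac n2(1+u)\mu$$
is a function of $Y$ alone. Jensen's inequality gives
$$\mathbb EF\Big(W,\sum_i\xi_i\Big)\ge I(P),\qquad\mathbb EF(W,ng\mu)\ge\mathbb E_Q\log r.$$
By concavity, the Lipschitz bound, (16) and (20),
$$\mathbb EF(W,\nu)\ge I(P)+\frac n2(\mathbb E_Q-\mathbb E_P)\theta(W,Z_1)-3A.$$
On the other hand, $n\chi_1\le3A(P)$ by (13). So (17), (7), (20) and the Cauchy–Schwarz inequality give
$$\mathbb EF(W,\nu)\le I(P)+C\big[A+\sqrt{A\cdot A(P)}+\tau A(P)+M(P)\big].$$
Comparing the last two displays proves (a).

**(b)** Apply Lemma 1 to $R$ with $u=\frac\eta{1-\eta}(p_1-1)$. For $i\le k$,
$$(1-\eta)\xi_i+\eta\tilde\xi_i=(1-\eta)\big(c\delta_{Y_i}+(1-c)\mu\big)+\eta\mu.$$
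Thus $\nu=\sum_i((1-\eta)\xi_i+\eta\tilde\xi_i)$ is again a function of $Y$. By (16), Jensen's inequality and (17),
$$I(R)-D(R\|P)\le\mathbb EF(W,\nu)\le I(W;Y).$$
In (7), we now have $\mathbb E\|p_1-1+u\|^2-\chi_1=\eta(2-\eta)\chi_1/(1-\eta)^2$. Dividing by $\eta(2-\eta)/2$ gives
$$(n-k)(\chi_{k+1}-\chi_1)\le\frac{k\chi_1}{(1-\eta)^2}+\frac C\eta\big[\varepsilon n\chi_1+M(R)+D(R\|P)\big].$$
Add $(n-k)\chi_1$ to both sides and use (13). ∎

### D. Proof of Lemma 3

**(a)** We prove this part for all $s\le1/100$. Each $I_i(P)=D(P_{W,Z^i}\|P_{W,Z^{i-1}}\otimes\mu)$ is convex in $P$. The objective is therefore $(1-\kappa)I(P)$ plus a continuous convex function, and it has a unique minimizer $P$. This minimizer has full support, since otherwise $I$ would have slope $-\infty$ toward $Q_W\otimes\mu^n$.

Let $r$ be its density, and let $\psi_j$ be the average of $\log r_G$ over the sets $G$ of size $j$. The first-order condition, with multipliers for the two marginal constraints, is
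$$\log r(w,x)=\sum_i\Big(s\vartheta(w,x_i)-\frac1{12}\log p_1(w,x_i)\Big)+\kappa(\psi_m-\psi_k)(w,x)+a(w)+b(x).\tag{21}$$
Here $\vartheta$ comes from a subgradient of $\Delta$, so $|\vartheta|\le1$ and $\Delta(P)=n(\mathbb E_Q-\mathbb E_P)\vartheta(W,Z_1)$. Permutation invariance needs no multiplier, because the gradient has been symmetrized.

Let $h$ be the largest value of $|\log r(w,x)-\log r(w,x')|$ over all $w$ and all $x,x'$ differing in one sample. By (21), each such difference equals $b(x)-b(x')$ plus a term of size at most $2s+h/4$. The difference is nonnegative for some $w$ and nonpositive for some $w$, since $r(\cdot,x)$ and $r(\cdot,x')$ both have $Q_W$-mean one. Therefore $|b(x)-b(x')|\le2s+h/4$. This gives $h\le4s+h/2$, so $h\le8s$ and $P$ is $10s$-flat.

For $\kappa=0$, (21) says that $P=P_s$ has Gibbs form with
$$\theta=s\vartheta-\tfrac1{12}\log p_1,\qquad|\theta|\le2s.$$
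For any $R\in\Pi$,
$$A(R)=nD(R_{W,Z_1}\|P_{W,Z_1})+n\mathbb E_R\log p_1,\qquad\Delta(R)\ge n(\mathbb E_Q-\mathbb E_R)\vartheta.\tag{22}$$
Adding these to (16), with weights $1/12$ and $s$, gives (8).

**(b) and (c).** Put $\Lambda(s)=J_s(P_s)$. This function is concave and Lipschitz, with derivative $\Delta(P_s)$ almost everywhere.

Let $R$ be $10s$-flat, with conditional densities $p_i$. Let $p_i^{(t)}$ be the conditional densities of $P_t$, evaluated at the same history. By (a),
$$(|p_i-1|-10t)_+\le|p_i-p_i^{(t)}|.$$
Use the identity $x^3=30\int_0^s(x-10t)_+^2\,dt$ for $0\le x\le10s$, followed by (14) and the chain rule. This yields
$$M(R)\le90\int_0^sD(R\|P_t)\,dt.$$
By (8), $D(R\|P_t)\le J_t(R)-\Lambda(t)\le\mathcal E_s(R)+\Lambda(s)-\Lambda(t)$ for $t\le s$. Hence
$$M(R)\le90\,s\,\mathcal E_s(R)+90\int_0^st\,\Delta(P_t)\,dt.\tag{23}$$

Now let $\theta$ be the potential of $P_s$. The first identity in (22), applied to $R=Q$, implies
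$$n(\mathbb E_Q-\mathbb E_{P_s})\theta\ge s\Delta(P_s)+\tfrac1{12}\big(A(P_s)-A\big).$$
Bound the left side by Lemma 2(a) with $\tau=2s$. Choose $s_0$ so that $2Cs_0\le1/36$, where $C$ is the constant in that lemma. Also use $C\sqrt{A\cdot A(P_s)}\le A(P_s)/36+9C^2A$. The terms containing $A(P_s)$ can then be absorbed. With (23) for $R=P_s$, we obtain
$$s\Delta(P_s)+A(P_s)\le CA+C\int_0^st\,\Delta(P_t)\,dt,\qquad0<s\le s_0.$$
Since $\Delta\le2n$, Gronwall's inequality applies and gives (b). Substituting (b) into (23) gives (c). ∎

### E. Proof of Theorem 1

The lower bound was noted in Section II-C. For the upper bound, apply (16) to the Gibbs form of $Q$. It gives $I(Q)\le I(P)+\beta\Delta(P)$ for all $P\in\Pi$. Put $s=\min(\beta,s_0)$. Since $\Delta(Q)=0$, Lemma 3(b) yields
$$\mathcal E_s(Q)\le\frac A{12}+(\beta-s)\Delta(P_s)\le C\frac\beta sA.\tag{24}$$

**Case $\beta\le s_0$.** The law $Q$ is $10\beta$-flat, so Lemma 3(c) and (24) give $M(Q)\le C\beta A$. Lemma 2(b), with $R=P=Q$ and $\eta=\sqrt\beta$, now gives
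$$(n-k)I_{k+1}\le(1+C\sqrt\beta)A.$$

**Case $\beta>s_0$.** Here $s=s_0$ and $Q$ need not be flat, so we compare it with a flat law. Put
$$m=k+\lceil(n-k)/2\rceil,\qquad\Psi(P)=\sum_{k<i\le m}I_i(P).$$
For $0<\kappa\le1/12$, let $R$ minimize $J_s-\kappa\Psi$. By Lemma 3(a), $R$ is $10s$-flat.

Each of $D(R\|P_s)$, $M(R)$ and $A(R)$ is at most $C[A+\mathcal E_s(R)]$. For the first two, this follows from (8) and Lemma 3(c). For the third, (13), (14) and the triangle inequality give
$$A(R)\le CA(P_s)+CnD\big(R_{W,Z_1}\|(P_s)_{W,Z_1}\big),$$
and we apply Lemma 3(b) and (8).

The $I_i(R)$ are nondecreasing, and $m-k\le n-m+1$. So Lemma 2(b), with $P=P_s$ and $\eta=1/2$, gives
$$\Psi(R)\le(n-m+1)I_m(R)\le C_1[A+\mathcal E_s(R)],$$
where $C_1$ is universal and does not depend on $\kappa$. Choose $\kappa=\min(1/12,1/C_1)$. By minimality of $R$,
$$\mathcal E_s(Q)-\kappa\Psi(Q)\ge\mathcal E_s(R)-\kappa\Psi(R)\ge-A.$$
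Using (24) and $\beta>s_0$, we conclude that
$$(n-k)I_{k+1}\le2\Psi(Q)\le\frac2\kappa\big(A+\mathcal E_s(Q)\big)\le C\beta A.$$
The two cases prove (3). ∎

### F. Proof of Corollary 1

Summing (3) and using $\sum_{j=n-k+1}^n1/j\le\log\frac n{n-k}$ gives (4). If $A=0$, then (3) shows that every $I_i$ vanishes. Otherwise $I_i\le I_n$ and $A\le nI_n$ give
$$I(W;S)\le K\int_0^n\min\Big(\frac At,I_n\Big)dt=KA\Big(1+\log\frac{nI_n}A\Big).\tag{25}$$

Under the Gibbs algorithm, $\log p_n(z)$ is the sum of $-\beta\ell(W,z)$, a function of $(W,Z^{n-1})$ and a function of $(Z^{n-1},z)$. The last two are bounded. They integrate to zero against $p_n-1$, because $\mu(p_n)=1$ and $\mathbb E[p_n(z)|Z^{n-1}]=1$. Hence
$$I_n\le\mathbb E\,\mu\big((p_n-1)\log p_n\big)=\beta\,{\rm gen}=\frac{I_{\rm SKL}(W;S)}n.\tag{26}$$
Combining (25), (26) and (2) proves (5). ∎

### G. Proof of Corollary 2

Let $m=\lceil n/2\rceil$ and $U=L_\mu(W)-\frac1m\sum_{i\le m}\ell(W,Z_i)$. Under $P_W\otimes\mu^m$, Hoeffding's lemma shows that $U$ is sub-Gaussian with variance proxy $1/(4m)$. Thus $\mathbb Ee^{mU^2}\le\sqrt2$ under that law. Under the joint law, the Donsker–Varadhan inequality and (3) give
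$$\mathbb EU^2\le\frac{I(W;Z^m)+\log\sqrt2}m\le I_m+\frac1n\le2KI_1+\frac1n.$$
The full generalization gap is the average of the corresponding gaps over all subsets of size $m$. Jensen's inequality completes the proof. ∎

## Appendix B. Asymptotic Results

### A. Proof of Theorem 2

By (4), $\mathsf R_\alpha\le K\log\frac1{1-\alpha}$. This proves boundedness when $\gamma_n=O(n)$, and it gives the upper bound in (b).

Suppose that $\gamma_n/n\to\infty$ along a subsequence. For any fixed $\lambda$ and $q$, Example 2 is eventually admissible along it. In (11), let $n\to\infty$ and then $q\to\infty$. This gives
$$\liminf\mathsf R_\alpha\ge\frac{e^{\alpha\lambda}-1}\lambda$$
along the subsequence. Letting $\lambda\to\infty$ proves (a).

The lower bound in (b) follows from (10). In Example 1, the rightmost expression in (5) is $KA(1+\log(B/\sqrt{2A}))$. It is increasing in $A$ for $A\le B^2/2$, so it is at most $(\frac12+o(1))\log B$. This matches the last bound in (10). ∎

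### B. Proof of Theorem 3

We have $p_i=1+O(\beta)$ uniformly, and $t\log(1+t)=(2+O(t))\phi(t)$ as $t\to0$. Together with (26), this gives
$$I_{\rm SKL}(W;Z_1)=(2+O(\beta))I_1,\qquad I_{\rm SKL}(W;S)=(2+O(\beta))\,nI_n.$$
Thus $\rho_n=(1+O(\beta))I_1/I_n\le1+o(1)$. Divide $A\le I(W;S)$ and (25) by $nI_n$. Since $K\to1$, this yields (9).

The remaining claims follow because $t\log(e/t)$ increases strictly to its maximum value $1$ at $t=1$. ∎

## Appendix C. Mean Estimation Examples

### A. Example 1

Put $G=\sum_iZ_i/\sqrt n$ and $v=\mathbb E[Z_1|W]=\mathbb E[G|W]/\sqrt n$. A sign with mean $v$ has divergence at most $v^2/2+v^4/3$ from a uniform sign. Since $\mathbb EG^2=1$ and $\mathbb EG^4\le3$, we get $A\le\frac12+\frac1n$.

Given $S$, the hypothesis is Gaussian with mean $G/T$ and variance $\sigma^2=2/(TB)$, conditioned on $[-1,1]$. Let
$$E=\{|W-G/T|\le T\sigma\}.$$
When $|G|\le T$, the interval $[-1,1]$ contains the mean, so conditioning on it can only increase the probability of $E$. Chebyshev's inequality gives $P(E)\ge(1-T^{-2})^2\to1$.

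Since $T^2\sigma\to0$, we have $TW-G\to0$ in probability. For $k=\lfloor\alpha n\rfloor$, the pair $(TW,\sum_{i\le k}Z_i/\sqrt k)$ therefore converges in law to a Gaussian pair with correlation $\sqrt\alpha$. Data processing and lower semicontinuity of mutual information give the second bound in (10).

The values of $G$ are spaced $2/\sqrt n$ apart, and each has probability at most $1/\sqrt n$. As $B\le\sqrt n$ for large $n$,
$$(P_W\otimes P_S)(E)\le T^2\sigma+n^{-1/2}=B^{-1/2+o(1)}.$$
Data processing for the indicator of $E$ gives
$$I(W;S)\ge P(E)\log\frac1{(P_W\otimes P_S)(E)}-\log2\ge\Big(\frac12-o(1)\Big)\log B.$$
This proves (10). ∎

### B. Example 2

Let $U=\sum_iZ_i$. Its first coordinate $N$ counts the nonzero samples, and $\mathbb EN^2\le\lambda+\lambda^2$. The Gibbs posterior is proportional to $e^{-t|w-U|^2}$ on $\mathcal W$.

If $N>m$, then $|W-U|_1\le(1+q)N$. If $N\le m$, then $U\in\mathcal W$ and $P(W\ne U|S)\le|\mathcal W|e^{-t}$. Therefore
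$$\mathbb E|W-U|_1\le(1+q)\Big(\frac{\lambda+\lambda^2}m+m|\mathcal W|e^{-t}\Big).$$
Choose $m$, and then $t$, so that this is at most one. Then $H(U|W)\le H(U-W)\le C$.

Let $H_j$ be the entropy of a sum of $j$ independent uniform variables on $\{1,\dots,q\}$. The sequence $H_j$ is nondecreasing, with $H_0=0$, $H_1=\log q$ and $H_j\le\log(jq)$ for $j\ge1$.

**Individual samples.** The hypothesis depends on $S$ only through $U$. Also $P(Z_1\ne0|N)=N/n$. Hence
$$A\le nI(U;Z_1)=nI(N;Z_1)+\mathbb E\big[N(H_N-H_{N-1});\,N\ge1\big].$$
Bounding the KL divergence by the $\chi^2$ divergence gives
$$I(N;Z_1)=I(N;\mathbf 1_{Z_1\ne0})\le\frac{{\rm Var}(N/n)}{(\lambda/n)(1-\lambda/n)}=\frac1n.$$
For $j\ge2$, we have $H_j-H_{j-1}\le\log j$. Thus
$$A\le1+P(N=1)\log q+\lambda+\lambda^2.$$

**A fraction of the dataset.** Let $k=\lfloor\alpha n\rfloor$, and let $N'$ count the nonzero samples among the last $n-k$. Given $Z^k$, the vector $U$ is a translate of the sum of those samples. Since $H(N)\ge H(N')$,
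$$I(U;Z^k)=H(N)-H(N')+\mathbb E[H_N-H_{N'}]\ge P(N'=0<N)\log q.$$
Moreover, $I(W;Z^k)\ge I(U;Z^k)-H(U|W)$.

Finally, $P(N=1)\to\lambda e^{-\lambda}$ and $P(N'=0<N)\to(e^{\alpha\lambda}-1)e^{-\lambda}$. This proves (11). ∎
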